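# ALMOST EVERYWHERE CONVERGENCE OF THE CHEBYSHEV AND HALLEY METHODS IN THE COMPLEX PLANE FOR POLYNOMIALS WITH REAL ZEROS

Claude

*Autonomous unpublished manuscript*

For every nonconstant polynomial with only real zeros, of any degree and with any multiplicities, Chebyshev's method and Halley's method are shown to converge to a zero from every complex starting point outside a closed set of Hausdorff dimension less than two. The super-Halley method fails on an open set for a quintic with simple real zeros. Consequences are given for commutative Banach algebras and for the Laguerre–Pólya class.

## Introduction

Let $F$ be a twice differentiable operator between Banach spaces, and put $L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$. To solve $F(x)=0$, Gutiérrez and Hernández [**7**] considered the iterations $x_{n+1}=G_\alpha(x_n)$, $0\leqslant\alpha\leqslant1$, where

$$G_\alpha(x)=x-\Big[I+\tfrac12L_F(x)\,[I-\alpha L_F(x)]^{-1}\Big]F'(x)^{-1}F(x).\tag{1}$$

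Three members of this family are classical:

- Chebyshev's method, $\alpha=0$;
- Halley's method, $\alpha=1/2$;
- the super-Halley method, $\alpha=1$.

They proved that all members converge under one Kantorovich-type condition on $x_0$, and in their comparisons $\alpha=1$ is the fastest. We compare the methods when there is no condition on $x_0$, and $F=p$ is a polynomial on $\mathbb C$.

Some hypothesis on $p$ is needed. By McMullen's theorem [**12**], no rational one-point method is generally convergent in degree four or more. The methods of Halley and Chebyshev already have extraneous attracting cycles for some cubics [**8, 17**].

The classical hypothesis is that the zeros are real, as for orthogonal polynomials and characteristic polynomials of Hermitian matrices. Under it, Newton's method converges from almost every *real* point (Barna [**1**]), and the *real* orbits of Halley's method converge monotonically (Davies and Dawson [**5**]). For complex starting points, the convergence theorems that we know for (1) concern special polynomials, such as unicritical ones, symmetric ones or those of low degree; see [**2, 3, 4, 11, 15**]. The difficulty is that the free critical points of $G_0$ and $G_{1/2}$, unlike those of Newton's method, are not real.

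We prove in Theorem 3.1 that, if $p$ has only real zeros and $\alpha\in\{0,1/2\}$, all these critical points lie in the immediate basins of the zeros. Hence both methods converge from almost every complex point. Their Julia sets are also connected, which is false for Halley's method on general polynomials [**9**].

The proof measures lengths in the metric $2|G_\alpha'(z)|^{1/2}|z-G_\alpha(z)|^{-1}|dz|$. An algebraic inequality shows that each inflection point between zeros of $p'$ is within distance $\pi/2$ of a free critical point. A distortion theorem shows that a basin without such points would extend to distance $\pi/\sqrt3>\pi/2$ from the real axis. The idea that a conformal model forces a basin to be wide appears, for Newton's method and with a different measure of width, in [**10**].

The final section shows that almost everywhere convergence fails, for suitable polynomials with simple real zeros, for every $\alpha\in[0.91,1]$ and for some arbitrarily small $\alpha>0$. The other values of $\alpha$ are not decided here.

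## Preliminaries

In this section we assume that

(i) $p$ has degree $d$ and only real zeros $r_1<\dots<r_k$, $k\geqslant2$, with multiplicities $m_1,\dots,m_k$;

(ii) $G=G_\alpha$ with $\alpha=0$ or $\alpha=1/2$, regarded as a rational map of the Riemann sphere.

(For $k=1$, $G$ is an affine contraction towards the zero.) We write $J$ for the Julia set of $G$ and $U_i$ for the immediate basin of $r_i$.

Put $u=p/p'$. Its finite poles are points $c_j\in(r_j,r_{j+1})$, $1\leqslant j<k$. Since $p'/p=\sum m_i/(z-r_i)$, we have $\operatorname{Im}u>0$ in the upper half-plane, $u'(r_i)=1/m_i$, and

$$u'(z)=\frac1d+\sum_{j=1}^{k-1}\frac{a_j}{(z-c_j)^2},\qquad a_j>0.$$

Thus $u'$ is positive and strictly convex on each interval $I_i=(c_{i-1},c_i)$, where $c_0=-\infty$ and $c_k=+\infty$.

Let $\gamma_1,\dots,\gamma_{d-1}$ be the zeros of $p'$, repeated according to multiplicity. They are real. Define

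$$T_s(z)=\sum_j\frac1{(z-\gamma_j)^s},\qquad Q=T_1^2+\kappa T_2,\qquad \kappa=\begin{cases}1/2,&\alpha=0,\\ 2,&\alpha=1/2.\end{cases}$$

We call the zeros of $Q$ in $\mathbb C$ the *free critical points*. We have $L_p=1-u'=uT_1$, and differentiation gives

$$G_0=z-\frac{u(3-u')}2,\qquad G_0'=u^2Q,\tag{2}$$

$$G_{1/2}=z-\frac{2u}{1+u'},\qquad G_{1/2}'=\frac{(z-G_{1/2})^2}4\,Q.\tag{3}$$

Finally, let $E_i=I_i$ if $\alpha=1/2$, and let $E_i$ be the interval $\{x\in I_i:u'(x)<3\}$ if $\alpha=0$. In both cases $r_i\in E_i$.

**LEMMA 2.1.**

(a) *The fixed points of $G$ are the $r_i$, the finite endpoints of the $E_i$, and $\infty$. All but the $r_i$ are repelling.*

(b) *If $m_i=1$, then $G(z)=r_i+A(z-r_i)^3+\cdots$ with $A>0$. If $m_i\geqslant2$, then $1/3\leqslant G'(r_i)<1$.*

(c) *Every critical point of $G$ is a simple zero of $p$, a zero of $Q$ or, when $\alpha=0$, one of the $c_j$. The $c_j$ are the only finite poles of $G_0$, and they are triple.*

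(d) *If $p$ has exactly $\nu$ distinct multiple zeros, then $Q$ has $k-2+\nu$ zeros in the upper half-plane, counted with multiplicity. It has no real zeros.*

PROOF: The polynomial $p'$ has $k-1+\nu$ distinct zeros, and each is a double pole of $Q$. Moreover, $Q$ has a double zero at $\infty$ and is positive on the real axis. This gives (d).

The multiplier at a zero of multiplicity $m$ is $(m-1)/(m+1)$ for $G_{1/2}$ and $(m-1)(2m-1)/(2m^2)$ for $G_0$. With (2), (3) and the positivity of $Q$, this gives (b). The same expressions with $m=d$ are the limits of $G(z)/z$ at $\infty$, so $\infty$ is repelling and is not critical.

The remaining fixed points of $G_{1/2}$ are the $c_j$, with multiplier $3$. Those of $G_0$ are the $2k-2$ solutions of $u'=3$. There are two in each bounded $I_i$ and one in each unbounded $I_i$, so these are all of them. At each, $G_0'>u^2T_1^2=4$. This proves (a).

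Part (c) follows from (2) and (3). Note that, by (3), a multiple pole of $G_{1/2}$ is a zero of $Q$. ∎

The next inequality holds uniformly in the degree and in the position of the zeros.

**LEMMA 2.2.** *Let $R=T_1^2/T_2$. If $R(z)=-t^2$ with $0<t^2\leqslant2$, then $z$ is finite and not real, and*

$$|R'(z)|\geqslant2|T_1(z)|>0.$$

PROOF: Since $R\geqslant0$ on $\mathbb R\cup\{\infty\}$, the point $z$ is finite and not real. Hence $T_1(z)\neq0$, and so $T_2(z)\neq0$. Write

$$w_j=\frac1{(z-\gamma_j)T_1(z)}=\xi_j+i\eta_j.$$

From $\sum w_j=1$ and $\sum w_j^2=-1/t^2$ we get

$$\sum\xi_j=1,\quad\sum\eta_j=0,\quad\sum\xi_j\eta_j=0,\quad\sum(\eta_j^2-\xi_j^2)=1/t^2.\tag{4}$$

Because $\gamma_j$ is real, $\operatorname{Im}(T_1w_j)=-(\operatorname{Im}z)|T_1|^2|w_j|^2$. So there are real numbers $a,b$, independent of $j$, such that

$$|w_j|^2=a\xi_j+b\eta_j.\tag{5}$$

Summing (5) and using (4), we obtain for every $j$

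$$a=\sum_l|w_l|^2=2\sum_l\xi_l^2+\frac1{t^2}\geqslant2\xi_j^2+\frac12\geqslant2|\xi_j|.$$

Multiplying (5) by $\xi_j$ and summing gives $\sum\xi_j|w_j|^2=a\sum\xi_j^2$. Therefore

$$\operatorname{Re}\sum w_j^3=\sum\big(4\xi_j^3-3\xi_j|w_j|^2\big)=\sum\xi_j^2(4\xi_j-3a)\leqslant0.$$

As $T_1'=-T_2$ and $T_2'=-2T_3$,

$$R'=-2T_1\Big(1-\frac{T_1T_3}{T_2^2}\Big)=-2T_1\Big(1-t^4\sum w_j^3\Big).$$

The last bracket has real part at least $1$. ∎

From now on, the *length* of a path means $\int\rho\,|dz|$, where, by (2) and (3),

$$\rho=\frac{2|G'|^{1/2}}{|z-G|}=\begin{cases}2|Q|^{1/2}\big/|1+L_p/2|,&\alpha=0,\\[2pt] |Q|^{1/2},&\alpha=1/2.\end{cases}\tag{6}$$

**LEMMA 2.3.** *Every real zero $x$ of $T_1$ is joined to a free critical point by a path of length at most $\pi/2$.*

PROOF: Near $x$ we have $R(z)=T_2(x)(z-x)^2+\cdots$. So for small $t\geqslant0$ there is a smooth path $z(t)$ that starts at $x$, enters the upper half-plane and satisfies $R(z(t))=-t^2$. By Lemma 2.2 the rational function $R$ has no critical value in $[-2,0)$. The path therefore continues up to $t=\sqrt\kappa$, and it stays in the upper half-plane. Along it,

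$$Q=(\kappa-t^2)T_2,\qquad|z'(t)|=\frac{2t}{|R'|}\leqslant\frac t{|T_1|}=|T_2|^{-1/2}.$$

Thus it ends at a zero of $Q$, and

$$\int|Q|^{1/2}|dz|\leqslant\int_0^{\sqrt\kappa}\sqrt{\kappa-t^2}\,dt=\frac{\pi\kappa}4.\tag{7}$$

This settles the case $\alpha=1/2$.

Let $\alpha=0$, so that $t^2\leqslant1/2$. At $z=z(t)$, $t>0$, put $y=\operatorname{Im}z$ and $S=\sum|z-\gamma_j|^{-2}$. Then

$$y^2S^2=(\operatorname{Im}T_1)^2\leqslant t^2|T_2|\leqslant S/2.$$

Hence $y^2\leqslant|z-\gamma_j|^2/2$ for every $j$, which gives $\operatorname{Re}T_2\geqslant0$. Consequently $\operatorname{Re}(T_1^2)\leqslant0$, that is, $|\operatorname{Im}T_1|\geqslant|T_1|/\sqrt2$. Both $u$ and $1/T_1$ have positive imaginary part, so

$$\Big|1+\frac{L_p}2\Big|=|T_1|\,\Big|\frac1{T_1}+\frac u2\Big|\geqslant|T_1|\operatorname{Im}\frac1{T_1}\geqslant\frac1{\sqrt2}.$$

By (6) and (7), the length is at most $\pi\sqrt2/4<\pi/2$. ∎

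For the opposite estimate, let $\Pi=\{w:\operatorname{Re}w>0\}$ and consider the following self-maps of $\Pi$:

$$B(w)=\frac{w^3+3w}{3w^2+1},\qquad\text{or}\qquad B(w)=\lambda w\quad(1/3\leqslant\lambda<1).\tag{8}$$

The first is Halley's map for $w^2-1$. In the variable $\zeta=(w-1)/(w+1)$ it becomes $\zeta\mapsto\zeta^3$.

**LEMMA 2.4.** *Let $B$ be one of the maps (8), and let $\beta:\Pi\to\mathbb C$ be univalent with $G\circ\beta=\beta\circ B$. Every path from a point of $\beta((0,\infty))$ to a point outside $\beta(\Pi)$ has length at least $\pi/\sqrt3$.*

PROOF: We use Löwner's inequality (see [**6**, Chapter 4]): if $g(\omega)=\omega+b_0+b_1/\omega+\cdots$ is univalent in $|\omega|>1$, then $|g'(\omega)|\geqslant1-|\omega|^{-2}$.

For distinct $v,w\in\Pi$, the quantity

$$K=\frac{\beta'(v)\beta'(w)(v-w)^2}{(\beta(v)-\beta(w))^2}$$

is unchanged by Möbius changes of variable in the domain and in the range. The change $\omega=(v+\bar w)/(v-w)$ maps $\Pi$ onto $|\omega|>1$ and sends $w$ to $\infty$. After normalising the range, $\beta$ becomes a function $g$ as above, and $K=g'(\omega)$. Hence

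$$|K|\geqslant\frac1{1+\delta},\qquad\delta=\frac{|v-w|^2}{4\operatorname{Re}v\operatorname{Re}w}.\tag{9}$$

Take $v=B(w)$ and write $\theta=\arg w$. We claim that

$$\frac{4|B'(w)|}{|w-B(w)|^2}\geqslant\frac3{|w|^2},\qquad\delta\leqslant\frac1{3\cos^2\theta}.\tag{10}$$

For $B(w)=\lambda w$, both inequalities say that $4\lambda\geqslant3(1-\lambda)^2$, which holds for $1/3\leqslant\lambda<1$. For the first map in (8), they follow from the identities

$$B'=\frac{3(w^2-1)^2}{(3w^2+1)^2},\qquad w-B=\frac{2w(w^2-1)}{3w^2+1},$$

$$\operatorname{Re}B=\frac{3|w^2-1|^2+16(\operatorname{Re}w)^2}{|3w^2+1|^2}\,\operatorname{Re}w.$$

Since $G'(\beta(w))\beta'(w)=\beta'(B(w))B'(w)$, (9) and (10) give

$$\rho(\beta(w))\,|\beta'(w)|=\left(\frac{4|B'(w)|\,|K|}{|w-B(w)|^2}\right)^{1/2}\geqslant\frac1{|w|}\cdot\frac{3\cos\theta}{\sqrt{1+3\cos^2\theta}}.$$

At a fixed point of $B$ the same bound holds by continuity.

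Pull back by $\beta$ the part of the path before its first exit from $\beta(\Pi)$. The resulting path starts where $\theta=0$ and leaves every compact subset of $\Pi$. If $\sup|\theta|<\pi/2$ on it, then $\log|w|$ is unbounded and the length is infinite. Otherwise, since $|dw|/|w|\geqslant|d\theta|$, the length is at least

$$\int_0^{\pi/2}\frac{3\cos\theta\,d\theta}{\sqrt{4-3\sin^2\theta}}=\sqrt3\arcsin\frac{\sqrt3}2=\frac\pi{\sqrt3}.\qquad∎$$

We now combine the two estimates, first at a simple zero and then at a multiple one.

**LEMMA 2.5.** *If $m_i=1$ and $1<i<k$, then $U_i$ contains a free critical point.*

PROOF: Suppose not. The $c_j$ and $\infty$ belong to $J$, so by Lemma 2.1 the only critical point in $U_i$ is $r_i$. Böttcher's coordinate $\sqrt A\,(z-r_i)+\cdots$ then maps $U_i$ conformally onto the unit disc and conjugates $G$ to $\zeta^3$ [**14**, Theorem 9.3]. By uniqueness, its Taylor coefficients are real. We obtain a conformal map $\beta:\Pi\to U_i$, real on $(0,\infty)$, with $G\circ\beta=\beta\circ B$ for the first map in (8).

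The interval $\beta((0,\infty))$ contains $r_i$ and no repelling fixed point, so it lies in $E_i$. As $G$ maps it increasingly onto itself, its endpoints are fixed. Therefore it equals $E_i$.

The function $T_1$ vanishes at some $x$ between its consecutive poles $c_{i-1}$ and $c_i$. There $u'(x)=1$, so $x\in E_i$. The path given by Lemma 2.3 starts at $x$, ends outside $U_i$, and has length at most $\pi/2<\pi/\sqrt3$. This contradicts Lemma 2.4. ∎

When $m_i\geqslant2$, let $\lambda=G'(r_i)$ and let $\varphi:U_i\to\mathbb C$ be the Koenigs function [**14**, §8]. It satisfies $\varphi\circ G=\lambda\varphi$, $\varphi'(r_i)=1$ and $\varphi(\bar z)=\overline{\varphi(z)}$.

**LEMMA 2.6.** *Let $m_i\geqslant2$. If $i<k$, then $U_i$ contains a free critical point at which $\operatorname{Re}\varphi>0$. If $i>1$, it contains one at which $\operatorname{Re}\varphi<0$.*

PROOF: The substitution $z\mapsto-z$ exchanges the two statements. Suppose that the first is false.

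Let $V_0$ be a neighbourhood of $r_i$ that $\varphi$ maps conformally onto a small disc $|w|<\varepsilon$, and let $V_n$ be the component of $G^{-n}(V_0)$ containing $r_i$. Then $\varphi=\lambda^{-n}\varphi\circ G^n$ maps $V_n$ properly onto $|w|<\varepsilon\lambda^{-n}$. Its critical values have the form $\lambda^{-j}\varphi(z)$, with $z$ a free critical point in $U_i$, so none of them lies in $\Pi$.

Hence the local inverse of $\varphi$ at $r_i$ continues to every half-disc $\Pi\cap\{|w|<\varepsilon\lambda^{-n}\}$. This gives a map $\beta:\Pi\to U_i$ with $\varphi(\beta(w))=w$. It is univalent, is real on $(0,\infty)$, and satisfies $G(\beta(w))=\beta(\lambda w)$. By our assumption, its image contains no free critical point.

As in Lemma 2.5, $\beta((0,\infty))=(r_i,e)$, where $e$ is the right endpoint of $E_i$. Since $u'(r_i)<1$, while $u'$ tends to $3$ or $+\infty$ at $e$, there is $x\in(r_i,e)$ with $u'(x)=1$. Then $T_1(x)=0$. As $\lambda\geqslant1/3$, Lemmas 2.3 and 2.4 again give a contradiction. ∎

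The last lemma is needed only for the connectedness of $J$. Counting fixed points in a hole of a basin is a familiar device for Newton's method; compare [**16**].

**LEMMA 2.7.** *Each $U_i$ is simply connected.*

PROOF: Choose a small disc $V_0$ centred at $r_i$, with $G(\overline{V_0})\subset V_0$, whose boundary misses all critical orbits. Let $V_n$ be the component of $G^{-n}(V_0)$ containing $r_i$. These domains are bounded and symmetric about $\mathbb R$, and each is bounded by finitely many disjoint Jordan curves. Moreover $\overline{V_n}\subset V_{n+1}$ and $\bigcup V_n=U_i$. Assuming that $V_n$ is simply connected, we show that $V_{n+1}$ is too.

Let $W$ be any bounded component of $\mathbb C\setminus\overline{V_{n+1}}$, so that $G(\partial W)\subset\partial V_n$. Then $W$ contains a pole of $G$. Otherwise $G(W)\subset\overline{V_n}$, and $G$ would not be open at the points of $\partial W$.

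Contracting $\overline{V_n}$ to $r_i$ shows that $G(z)-z$ has the same winding number on $\partial W$ as $r_i-z$, namely zero. Thus $W$ contains as many fixed points as poles, counted with multiplicity. In particular $W$ meets $\mathbb R$, by Lemma 2.1(a). It therefore suffices to prove that $\overline{V_{n+1}}\cap\mathbb R$ is an interval.

The set $\overline{V_n}\cap\mathbb R$ is an interval in $E_i$. If $\alpha=1/2$, then $G$ is an increasing homeomorphism of $\mathbb R$, and the assertion follows.

If $\alpha=0$, then $G$ maps each $I_j$ increasingly onto $\mathbb R$. Let $K_j\subset I_j$ be the preimage of $\overline{V_n}\cap\mathbb R$. The set $\overline{V_{n+1}}\cap\mathbb R$ is a union of some of the $K_j$, including $K_i$. Suppose that another one occurs, say with $j>i$ minimal; the case $j<i$ is symmetric. Then $K_j$ lies to the left of $\overline{E_j}$.

A symmetric Jordan domain meets $\mathbb R\cup\{\infty\}$ in a single arc. So the interval between $K_i$ and $K_j$ is $W\cap\mathbb R$ for some bounded component $W$. This component contains $3(j-i)$ poles but only $3(j-i)-2$ fixed points, which is impossible. ∎

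## Main Theorem

We need the following standard result. Suppose that a rational map of degree at least two has an attracting fixed point, and that each critical orbit either converges to an attracting fixed point or lands on a repelling one. Then the Fatou set is the union of the basins of the attracting fixed points [**14**], and the Julia set has Hausdorff dimension less than two [**13**].

**THEOREM 3.1.** *Let $p$ be a polynomial with only real zeros, at least two of them distinct, and let $G$ be its Chebyshev map or its Halley map. Then:*

(a) *Every free critical point of $G$ lies in the immediate basin of a zero of $p$.*

(b) *The sequence $z_{n+1}=G(z_n)$ converges to a zero of $p$ if and only if $z_0\notin J$. The convergence is cubic when that zero is simple.*

(c) *The closed set $J$ has Hausdorff dimension less than two, so it is nowhere dense and has area zero. It is connected in the Riemann sphere.*

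PROOF: The basins $U_i$ are disjoint and symmetric about $\mathbb R$, so the points found in Lemmas 2.5 and 2.6 can be taken in the upper half-plane. For $1<i<k$, these lemmas provide one point if $r_i$ is simple and two if it is multiple. For $i=1$ and for $i=k$, they provide one if $r_i$ is multiple. This makes $k-2+\nu$ distinct zeros of $Q$. By Lemma 2.1(d), they and their conjugates are all the zeros of $Q$, and (a) follows.

Every other critical point is a zero of $p$ or is mapped to the repelling fixed point $\infty$. The only attracting fixed points are the $r_i$. The result quoted above and Lemma 2.1(b) now give (b) and the dimension bound.

By (a), a Fatou component other than the $U_i$ contains no critical point. It is therefore an unbranched covering of some $U_i$ under an iterate of $G$, and it is simply connected by Lemma 2.7. Since all Fatou components are simply connected, $J$ is connected. ∎

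NOTE. The methods commute with affine changes of variable, so the theorem holds whenever the zeros lie on one straight line.

For polynomial operators on a commutative Banach algebra, the theorem identifies the full set of convergence of (1).

**COROLLARY 3.2.** *Let $X$ be a commutative complex Banach algebra with unit, and let $F(x)=p(x)$, where $p$ has degree at least two and simple real zeros. For $\alpha\in\{0,1/2\}$, the iteration (1) is well defined and converges to a solution $x^*$ of $F(x)=0$ if and only if the spectrum of $x_0$ misses $J$. In that case $\|x_n-x^*\|\leqslant Cq^{3^n}$ for some $C>0$ and $q<1$.*

PROOF: Suppose that the spectrum misses $J$. The zeros of $p'$ and the poles of $G$ lie in $J$, so all the inverses in (1) exist and $x_n=G^n(x_0)$. On a compact neighbourhood of the spectrum, Theorem 3.1 gives $|G^n-h|\leqslant C'q^{3^n}$, where $h$ is locally constant and $p\circ h=0$. The holomorphic functional calculus yields the estimate with $x^*=h(x_0)$.

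Conversely, suppose that the iteration converges to a solution. Applying the characters of $X$, we see that the orbit of each point of the spectrum converges to a zero of $p$. ∎

In particular, for such $p$, both methods converge from almost every complex square matrix $x_0$ when applied in the algebra that it generates.

Recall that the Laguerre–Pólya class consists of the locally uniform limits of real polynomials with only real zeros. It contains $\sin z$, the Bessel function $J_0$ and the Airy function.

**COROLLARY 3.3.** *Let $f$ be a nonconstant function of the Laguerre–Pólya class. Every attracting cycle in $\mathbb C$ of the Chebyshev or Halley map of $f$ is a zero of $f$.*

PROOF: A zero of $f$ is a fixed point, and any other zero of $f'$ is a pole or a repelling fixed point. So at the points of any other attracting cycle, $f$ and the denominators in (1) do not vanish. Such a cycle persists, away from the zeros, for polynomials close to $f$. This contradicts Theorem 3.1. ∎

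## Examples

**EXAMPLE 1.** Consider the super-Halley method for

$$p(z)=z(z^2-1)(z^2-3).$$

With $Y=-z^2$, a direct calculation gives $G_1(z)=-z+zN(Y)/M(Y)$, where

$$N=35Y^6+152Y^5+181Y^4-96Y^3-243Y^2+72Y+27,$$

$$M=(5Y^2+12Y+3)(5Y^4+16Y^3+18Y^2+9).$$

Since $N(0.72)<-0.03$ and $N(0.73)>0.9$, the polynomial $N$ has a zero $Y_0\in(0.72,0.73)$. The map $G_1$ is odd, so it exchanges the two points $\pm i\sqrt{Y_0}$. On that interval, termwise bounds give $78<N'<114$ and $M>360$. At both points, therefore,

$$G_1'=-1+\frac{2Y_0N'(Y_0)}{M(Y_0)}\in(-1,0).$$

This 2-cycle attracts an open set of starting points. Thus the method that is fastest in [**7**] is the only one of the three classical methods that can fail on an open set when all the zeros are real.

**EXAMPLE 2.** Let $0.91\leqslant\alpha<1$. For $f(z)=\sin z$ we have $G_\alpha(iy)=i(y-h(y))$, where

$$h(y)=\tau\Big(1+\frac{\tau^2}{2(1-\alpha\tau^2)}\Big),\qquad\tau=\tanh y.$$

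The function $h$ is bounded, $h'>0$, and $h(2.5)>5$. Choose $y_1>2.5$ with $h(y_1)<2y_1$.

For large $n$, these strict inequalities also hold on $[2.5,y_1]$ for the function $h_n$ that corresponds to the odd polynomial $z\prod_{j\leqslant n}(1-z^2/(j\pi)^2)$. At the first $y>2.5$ with $h_n(y)=2y$, we have $0<h_n'(y)\leqslant2$. Hence $\{iy,-iy\}$ is a cycle with multiplier $(1-h_n'(y))^2\in[0,1]$. It is attracting or parabolic, and in either case it attracts an open set.

**EXAMPLE 3.** Theorem 3.1 does not extend to the whole interval between $\alpha=0$ and $\alpha=1/2$. Take $p(z)=z^2-1$, whose parameter plane is studied in [**4**], and put $b=2(1-\alpha)\in(1,2]$. As in [**7**, Lemma 2.3], the variable $\zeta=(z-1)/(z+1)$ transforms $G_\alpha$ into $\zeta^3(\zeta+b)/(1+b\zeta)$. On the unit circle this map acts on angles by

$$\Phi_b(\theta)=2\theta+2\arg(b+e^{i\theta}).$$

The function $\Phi_b$ increases from $\Phi_b(0)=0$ as far as the critical point $\theta_b=\arccos\big(-(b^2+2)/(3b)\big)$, and then decreases to $\Phi_b(\pi)=2\pi$. So $\varepsilon_b=\Phi_b(\theta_b)-2\pi$ is positive for $b<2$ and zero for $b=2$.

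Let $s_n(b)$ be the $n$th preimage of $\theta_b$ along the increasing branch. It is continuous in $b$, and $0<s_n(b)\leqslant2^{-n}\pi$. Given $b_0\in(1,2)$, choose $n$ with $s_n(b_0)<\varepsilon_{b_0}$. Then $s_n(b)=\varepsilon_b$ for some $b\in(b_0,2)$, and for this $b$ the critical point is periodic. Consequently there are arbitrarily small $\alpha>0$ for which the method fails on an open set, even for a quadratic with real zeros.
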